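\documentclass[]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}

\title{Shrinkage in Pair-wise Distances Controls Reconstruction Error: PCA versus Nonlinear Contractions of Log-concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ibraheem observed that the shrinkage of pair-wise distances under PCA is bounded by a reconstruction error, and reported that it is strongly correlated with the sum of the discarded eigenvalues. I prove converse bounds which hold for every log-concave distribution and every contraction, linear or not, with constants independent of the dimensions and of the covariance. In words, the results are these. 1) After a rigid motion, the mean square reconstruction error of a contraction is at most $132$ times the variance that it loses. 2) A similar estimate holds for maps which stretch some distances. 3) A contraction into $\R^m$ loses at least $1/72$ of the variance discarded by PCA with $m$ components. 4) The mean shrinkage of the unsquared distances under PCA equals, up to universal constants, the sum of the discarded eigenvalues times an explicit factor independent of $m$, and no contraction improves on it by more than a universal factor. The proofs combine a maximum principle on the set of log-concave measures with Letwin's recent variance inequality for quadratic forms.
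\end{abstract}

\section{Introduction: A review of PCA and of contractions}

Let $X$ be a random vector in $\R^n$ with law $\mu$, and let $X'$ be an independent copy. Denote its covariance matrix by $\Sigma$ and the eigenvalues of $\Sigma$ by $\lambda_1\ge\dots\ge\lambda_n$. PCA with $m$ components projects $X$ on the first $m$ eigenvectors. The sum of the discarded eigenvalues,
\begin{equation}
e_m=e_m(\mu)=\sum_{i>m}\lambda_i ,
\end{equation}
is the least mean square distance from $X$ to an affine subspace of dimension at most $m$. In particular, $e_0$ is the total variance.

A map $f$ from the support of $\mu$ to $\R^m$ is a \emph{contraction} if $|f(x)-f(y)|\le|x-y|$ for all $x,y$. The shrinkages of a distance and of its square are
\begin{equation}
d(x,y)=|x-y|-|f(x)-f(y)|,\qquad \Delta(x,y)=|x-y|^2-|f(x)-f(y)|^2 .
\end{equation}
Write $V_\mu(g)=\min_b\int|g-b|^2d\mu$ for the total variance of a map $g$, and write $x$ for the identity map. The variance lost by $f$ is
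\begin{equation}\label{eq:S}
S_\mu(f)=V_\mu(x)-V_\mu(f)=\tfrac12\,\E\,\Delta(X,X').
\end{equation}
To compare $x$ with $f(x)$, append zeros so that both lie in $\R^N$, where $N=\max(m,n)$. The reconstruction error after the best rigid motion is
\begin{equation}
R_\mu(f)=\min_{U\in O(N),\ b\in\R^N}\E\,|X-Uf(X)-b|^2 .
\end{equation}
For PCA, both $S_\mu$ and $R_\mu$ equal $e_m$.

Ibraheem \cite{ibr} noted that PCA is a contraction, and used the triangle inequality to bound the shrinkage of a pair by the reconstruction errors of its two points. Averaging that bound gives $\E\,d(X,X')\le2\sqrt{R_\mu(f)}$. The same paper reports a strong empirical correlation between shrinkage and $e_m$. Two questions arise. Does small shrinkage force small reconstruction error? And is $e_m$ the cost of using a linear projection, or must every contraction into $\R^m$ pay it?

Some assumption on the data is needed. Let $X\in\R^2$ take each of the values $(\pm1,0)$, $(0,\pm1)$ with probability $q$, and be $0$ otherwise. The contraction $f(x)=|x|$ has $S_\mu(f)=16q^2$, whereas $R_\mu(f)\ge e_1=2q$. I shall assume that $\mu$ is \emph{log-concave}: on some affine subspace, possibly a point, it has a density whose logarithm is concave. Gaussian laws and uniform laws on convex bodies are examples. For all such $\mu$ and all contractions $f$ into $\R^m$, I prove that
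\begin{equation}\label{eq:main}
R_\mu(f)\le132\,S_\mu(f)\qquad\text{and}\qquad e_m(\mu)\le72\,S_\mu(f).
\end{equation}

The first inequality is a rigidity estimate. The classical estimates of this kind \cite{john,atv,fjm} use other norms, and their constants depend on the dimension or on the domain. The same is true of the Procrustes bounds of \cite{ajp}. In the uniform norm, a factor $\log n$ is unavoidable even on the Euclidean ball \cite{kalton}. I know of no earlier estimate that is uniform over all convex bodies of all dimensions.

The second inequality concerns the largest variance of a contraction, which for $m=1$ is the spread constant of \cite{abs}. The strongest earlier bound that I know comes from the recent proofs of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{bkl,bk}. Applied to each coordinate of $f$, with $f'$ the Jacobian matrix, they give
\begin{equation}
V_\mu(f)\le C\,\E\tr\big(f'(X)\,\Sigma\,f'(X)^t\big)\le C(\lambda_1+\dots+\lambda_m).
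\end{equation}
For Gaussian data one may take $C=1$, so PCA is exactly optimal there. In general $C>1$, and this bound on the \emph{retained} variance says nothing about the \emph{lost} variance once PCA retains a fraction $1/C$ of the total. That is the regime in which PCA is normally used. The inequalities (\ref{eq:main}) hold however small $e_m/e_0$ is, and even for $m=n-1$.

I use three known facts. Below, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms, and $\preceq$ is the semidefinite order. \emph{Isotropic} means centred with identity covariance. The letters $c,C$ denote positive universal constants which may change from line to line.

\begin{itemize}
\item[(F1)] Log-concave probability measures have finite moments. The class is closed under affine images, products and weak limits, and under multiplication by a log-concave function followed by normalization \cite{borell}.
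\item[(F2)] (Letwin \cite[Theorem 1.2]{letwin}; see also \cite{ck} for $M=I$.) If $Z$ is isotropic and log-concave and $M$ is symmetric, then $\operatorname{Var}\langle MZ,Z\rangle\le8\|M\|_{\HS}^2$.
\item[(F3)] An isotropic log-concave density on the line or in the plane is at most $Ce^{-c|z|}$ at the point $z$ \cite[Theorem 2]{ks}.
\end{itemize}

Only (F2) is deep. With another universal constant in place of $8$ it also follows from \cite{bkl} or \cite{bk}, and that replacement would change only the numerical constants below.

\section{Contractions versus rigid motions: two theorems and their proofs}

The first theorem of this section says that a contraction which loses little variance is close to a rigid motion. The second allows the map to stretch some distances. To prove them, I keep the map fixed, pass to the log-concave measure for which the desired inequality is worst, and perturb that measure by affine factors. These perturbations are the infinitesimal steps of Eldan's stochastic localization \cite{eldan,ce}. Extremal log-concave measures are used in a different way in \cite{fg}.

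Three lemmas are needed. Fix a compact convex set $K\subset\R^n$ and a continuous map $f:K\to\R^m$, and abbreviate $S_\nu=S_\nu(f)$. Let $\mathcal L$ be the set of log-concave probability measures supported in $K$. By (F1), it is weakly compact.

Given $\nu\in\mathcal L$, choose affine functions $\ell_1,\dots,\ell_k$ such that $1,\ell_1,\dots,\ell_k$ is an orthonormal basis of the affine functions in $L^2(\nu)$. Under $\nu$, the column vector $Z=(\ell_1,\dots,\ell_k)^t$ is isotropic and log-concave. Put
\begin{equation}
J=\int xZ^t\,d\nu,\qquad F=\int fZ^t\,d\nu,\qquad G=J^tJ-F^tF .
\end{equation}
Write $G=G_+-G_-$ for the decomposition into positive and negative parts, and let
\begin{equation}
p(\nu)=\tr G_+ .
\end{equation}
A change of basis conjugates $G$ by an orthogonal matrix. So $p(\nu)$ is well defined, and we may take $G$ diagonal. For a point mass, $k=0$ and $p(\nu)=0$.

The first lemma shows that $p(\nu)$ controls the errors of a linear encoder and of a linear decoder.

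\begin{lemma}\label{lem:local}
Let $\nu\in\mathcal L$. With $A$ denoting $m\times n$ matrices and $D$ denoting $n\times m$ matrices,
\begin{align}
\min_{\|A\|\le1}V_\nu(f-Ax)&\le p(\nu)-S_\nu,\label{eq:enc}\\
\min_{\|D\|\le1}V_\nu(x-DAx)^{1/2}&\le p(\nu)^{1/2}+V_\nu(f-Ax)^{1/2}\quad\text{for every }A.\label{eq:dec}
\end{align}
\end{lemma}

\begin{proof}[\textbf{Proof}]
We have $x-\int x\,d\nu=JZ$ almost surely, and $FZ$ is the orthogonal projection of $f$ on the centred affine maps. Hence, for every $A$,
\begin{equation}\label{eq:pyth}
V_\nu(f-Ax)=\big(V_\nu(f)-\|F\|_{\HS}^2\big)+\|F-AJ\|_{\HS}^2 .
\end{equation}
The term in parentheses is nonnegative. Since $V_\nu(x)=\|J\|_{\HS}^2$, it equals $\tr G-S_\nu$.

We now use the factorization argument of Douglas \cite{douglas}. Since $F^tF\preceq J^tJ+G_-$, the rule $(Ju,G_-^{1/2}u)\mapsto Fu$ defines a linear map of norm at most $1$ on a subspace of $\R^n\oplus\R^k$. Extend it by zero on the orthogonal complement. This gives $F=AJ+A'G_-^{1/2}$ with $\|A\|,\|A'\|\le1$, so $\|F-AJ\|_{\HS}^2\le\tr G_-$. Substituting in (\ref{eq:pyth}) proves (\ref{eq:enc}).

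In the same way, $J^tJ\preceq F^tF+G_+$ gives $D$ with $\|D\|\le1$ and $\|J-DF\|_{\HS}^2\le p(\nu)$. For every $A$,
\[
V_\nu(x-DAx)^{1/2}=\|J-DAJ\|_{\HS}\le\|J-DF\|_{\HS}+\|F-AJ\|_{\HS}.
\]
Together with (\ref{eq:pyth}), this proves (\ref{eq:dec}).
\end{proof}

The difficulty is that $S_\nu$ gives no evident bound on $p(\nu)$. The next lemma bounds $p(\nu)$ at an extremal measure, which is the only place where a bound is needed.

\begin{lemma}[Maximum principle]\label{lem:max}
Let $g:K\to\R^q$ and $w:K\to\R$ be continuous, let $\mathcal A$ be a nonempty compact convex set of $q\times n$ matrices, and let $\gamma>0$. Put
\[
\Phi(\nu)=\min_{A\in\mathcal A}V_\nu(g-Ax),\qquad \Psi(\nu)=\Phi(\nu)-\gamma S_\nu-\int w\,d\nu .
\]
Then $\Psi$ attains its maximum on $\mathcal L$, and every maximizer $\nu$ satisfies
\[
\gamma\,p(\nu)\le9\,\Phi(\nu).
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
The quantity $V_\nu(g-Ax)$ is jointly continuous in $(\nu,A)$, and $\mathcal A$ is compact. So $\Psi$ is continuous and has a maximizer $\nu$. The claim is trivial for a point mass. Otherwise, choose the basis so that $G$ is diagonal.

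Fix $j$, let $L=\max_K|\ell_j|$, and for $|\epsilon|<1/L$ put
\[
d\nu_\epsilon=(1+\epsilon\ell_j)\,d\nu .
\]
A positive affine function is log-concave, so $\nu_\epsilon\in\mathcal L$. Also, $\nu$ is the average of $\nu_\epsilon$ and $\nu_{-\epsilon}$. For any continuous map $h$, the average of $V_{\nu_\epsilon}(h)$ and $V_{\nu_{-\epsilon}}(h)$ is $V_\nu(h)-\epsilon^2|\int h\ell_j\,d\nu|^2$. Taking $h=x$ and $h=f$ gives
\begin{equation}\label{eq:Svar}
\tfrac12\big(S_{\nu_\epsilon}+S_{\nu_{-\epsilon}}\big)=S_\nu-\epsilon^2G_{jj}.
\end{equation}

Next we bound the decrease of $\Phi$. Let $(A_0,b_0)$ minimize $\int|g-Ax-b|^2d\nu$ over $\mathcal A\times\R^q$, and put $r=g-A_0x-b_0$. Write $\langle\cdot,\cdot\rangle_\nu$ and $\|\cdot\|_\nu$ for the inner product and norm of $L^2(\nu;\R^q)$. Then $\int r\,d\nu=0$ and $\|r\|_\nu^2=\Phi(\nu)$. Any other admissible pair $(A,b)$ has residual $r-u$ with $u$ affine, and $\langle r,u\rangle_\nu\le0$ because $\mathcal A$ is convex.

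Let $\Pi$ be the orthogonal projection on the affine maps, and put $\beta_j=\|\Pi(r\ell_j)\|_\nu^2$. For every such $u$,
\begin{align*}
\int|r-u|^2d\nu_\epsilon
&=\int|r|^2d\nu_\epsilon-2\langle r,u\rangle_\nu-2\epsilon\langle r\ell_j,u\rangle_\nu+\int|u|^2d\nu_\epsilon\\
&\ge\int|r|^2d\nu_\epsilon-2|\epsilon|\sqrt{\beta_j}\,\|u\|_\nu+(1-|\epsilon|L)\|u\|_\nu^2\\
&\ge\int|r|^2d\nu_\epsilon-\frac{\epsilon^2\beta_j}{1-|\epsilon|L}.
\end{align*}
The last line is therefore a lower bound for $\Phi(\nu_\epsilon)$. Averaging over $\pm\epsilon$ and using (\ref{eq:Svar}),
\[
\Psi(\nu)\ge\tfrac12\big(\Psi(\nu_\epsilon)+\Psi(\nu_{-\epsilon})\big)
\ge\Psi(\nu)+\epsilon^2\Big(\gamma G_{jj}-\frac{\beta_j}{1-|\epsilon|L}\Big).
\]
Letting $\epsilon\to0$ gives $\gamma G_{jj}\le\beta_j$. Since $G$ is diagonal and each $\beta_j\ge0$, it follows that $\gamma p(\nu)\le\sum_j\beta_j$.

Finally, expanding $\Pi$ in the basis $1,\ell_1,\dots,\ell_k$ gives
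\[
\sum_j\beta_j=\sum_{i=1}^q\Big(\Big|\int r_iZ\,d\nu\Big|^2+\|M_i\|_{\HS}^2\Big),\qquad M_i=\int r_i\,ZZ^t\,d\nu ,
\]
where the $r_i$ are the coordinates of $r$. By Bessel's inequality, the first term is at most $\|r_i\|_\nu^2$. Since $r_i$ is centred, Cauchy--Schwarz and (F2) give
\[
\|M_i\|_{\HS}^2=\int r_i\,\langle M_iZ,Z\rangle\,d\nu\le\sqrt8\,\|r_i\|_\nu\|M_i\|_{\HS}.
\]
So the second term is at most $8\|r_i\|_\nu^2$, and $\sum_j\beta_j\le9\|r\|_\nu^2=9\Phi(\nu)$.
\end{proof}

Lemma \ref{lem:max} requires a convex set of matrices, and the orthogonal group is not convex. The third lemma lets us return to it afterwards.

\begin{lemma}\label{lem:orth}
Let $X$ be a centred random vector in $\R^N$ with covariance $\Sigma$, and let $A$ be an $N\times N$ matrix with $\|A\|\le1$. The minimum of $\E|X-DAX|^2$ over $\|D\|\le1$ is attained at an orthogonal matrix.
\end{lemma}

\begin{proof}[\textbf{Proof}]
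By the polar decomposition, there is an orthogonal $U$ such that $M=UA\Sigma$ is symmetric and positive semidefinite. Put $B=UA$, $Y=BX$ and $W=\E\,YY^t$. Then $\E\,YX^t=M$ and $W=B\Sigma B^t=BM$. Hence
\[
W^2=W^tW=MB^tBM\preceq M^2 .
\]
The matrix square root is monotone, so $W\preceq M$.

Given $\|D\|\le1$, put $D'=DU^t$, so that $X-DAX=(X-Y)+(I-D')Y$. Then
\[
\E|X-DAX|^2\ge\E|X-Y|^2+2\tr\big((I-D')(M-W)\big)\ge\E|X-Y|^2 ,
\]
because $\tr(D'P)\le\tr P$ for every $P\succeq0$. Thus $U$ is a minimizer.
\end{proof}

\begin{theorem}\label{thm:rigid}
Let $\mu$ be a log-concave probability measure on $\R^n$, and let $f$ be a contraction from its support to $\R^m$. Then
\[
R_\mu(f)\le132\,S_\mu(f).
\]
\end{theorem}

\begin{proof}[\textbf{Proof}]
Condition $\mu$ on an increasing sequence of closed balls which exhaust $\R^n$. The resulting measures are log-concave, and the first and second moments of $(X,f(X))$ converge. Both sides of the inequality are continuous functions of these moments. We may therefore assume that the support $K$ of $\mu$ is compact. Since $f$ is a contraction, (\ref{eq:S}) gives $S_\nu\ge0$ for all $\nu\in\mathcal L$.

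We first approximate $f$ by a linear contraction. Apply Lemma \ref{lem:max} to
\[
\Phi_1(\nu)=\min_{\|A\|\le1}V_\nu(f-Ax),
\]
with $w=0$ and any $\gamma>9$. At a maximizer, (\ref{eq:enc}) gives $\gamma\Phi_1\le\gamma p\le9\Phi_1$, so $\Phi_1=0$ there. The maximum of $\Psi$ is thus at most $0$, and in particular $\Phi_1(\mu)\le\gamma S_\mu$. Letting $\gamma\downarrow9$, we obtain a matrix $A$ with $\|A\|\le1$ and a vector $b$ such that
\begin{equation}\label{eq:step1}
\int|f-Ax-b|^2d\mu=\Phi_1(\mu)\le9S_\mu .
\end{equation}

We next show that this linear map can be approximately inverted. Keep $A$ and $b$ fixed, and apply Lemma \ref{lem:max} to
\[
\Phi_2(\nu)=\min_{\|D\|\le1}V_\nu(x-DAx),
\]
with $\gamma=36$ and $w=4|f-Ax-b|^2$. The set of matrices $DA$ is compact and convex, as required. At a maximizer $\nu$ we have $p\le\Phi_2/4$, so (\ref{eq:dec}) gives
\[
\sqrt{\Phi_2(\nu)}\le\tfrac12\sqrt{\Phi_2(\nu)}+\tfrac12\Big(\int w\,d\nu\Big)^{1/2}.
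\]
Hence $\Phi_2(\nu)\le\int w\,d\nu$, and the maximum of $\Psi$ is again at most $0$. Evaluating at $\mu$,
\begin{equation}\label{eq:step2}
\Phi_2(\mu)\le36S_\mu+4\Phi_1(\mu)\le72S_\mu .
\end{equation}

Now pad all vectors and matrices with zeros to size $N$. Lemma \ref{lem:orth}, applied to $X-\E X$, gives $U\in O(N)$ with $V_\mu(x-UAx)\le\Phi_2(\mu)$. By the triangle inequality,
\begin{equation}\label{eq:step3}
\sqrt{R_\mu(f)}\le V_\mu(x-Uf)^{1/2}\le\sqrt{\Phi_2(\mu)}+\sqrt{\Phi_1(\mu)}.
\end{equation}
The theorem follows from (\ref{eq:step1}) and (\ref{eq:step2}), since $(\sqrt{72}+3)^2<132$.
\end{proof}

The linear dependence on $S_\mu$ is optimal, because PCA has $R_\mu=S_\mu$. The best constant is at least $3$: for the density $\frac12e^{-|x|}$ on the line and $f(x)=|x|$, one has $S_\mu=1$ and $R_\mu=3$.

Theorem \ref{thm:rigid} also bears on the classification question raised in \cite{ibr}. Suppose that the class of $x$ is the sign of $\langle\theta,x\rangle-t$, where $|\theta|=1$, and let $\sigma^2=\operatorname{Var}\langle\theta,X\rangle>0$. Applying the same rule to the reconstruction $Uf(x)+b$ gives a linear classifier on the reduced data. For every $s>0$, (F3) and Markov's inequality bound its error probability by $Cs/\sigma+132S_\mu/s^2$. Optimizing over $s$ gives $C(S_\mu/\sigma^2)^{1/3}$. So this guarantee depends on the shrinkage relative to the variance in the discriminating direction.

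The second theorem covers maps which are only approximately contractions.

\begin{theorem}\label{thm:stretch}
Let $\mu$ be log-concave. Let $f$, with values in $\R^m$, and $a\ge0$ be continuous on its support, with $\E\,a(X)<\infty$ and
\[
|f(x)-f(y)|^2\le|x-y|^2+a(x)+a(y)\quad\text{for all }x,y .
\]
Then $R_\mu(f)\le252\,S_\mu(f)+272\,\E\,a(X)$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Fixing $y$ in the hypothesis shows that $f$ is square integrable. As before, we may assume that the support is compact. Put $\alpha_\nu=\int a\,d\nu$ and $T_\nu=S_\nu+\alpha_\nu$. By (\ref{eq:S}), $T_\nu\ge0$ for all $\nu\in\mathcal L$.

Apply Lemma \ref{lem:max} to $\Phi_1$ with $\gamma=18$ and $w=20a$, so that $\Psi(\nu)=\Phi_1(\nu)-18T_\nu-2\alpha_\nu$. At a maximizer, (\ref{eq:enc}) gives $\Phi_1\le p+\alpha_\nu\le\Phi_1/2+\alpha_\nu$, so $\Psi\le0$. Hence $\Phi_1(\mu)\le18T_\mu+2\alpha_\mu$.

Let $A,b$ attain $\Phi_1(\mu)$. The argument for (\ref{eq:step2}), with $36a$ added to $w$, gives
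\[
\Phi_2(\mu)\le36T_\mu+4\Phi_1(\mu)\le108T_\mu+8\alpha_\mu .
\]
By (\ref{eq:step3}), $R_\mu(f)\le2\Phi_1(\mu)+2\Phi_2(\mu)\le252T_\mu+20\alpha_\mu$, as claimed.
\end{proof}

For example, suppose that a continuous map changes every distance by at most $\epsilon$. Then $|\Delta(x,y)|\le a(x)+a(y)$ with $a(x)=2\epsilon|x-\E X|+\epsilon^2/2$. So $S_\mu(f)\le\E\,a(X)$, and
\begin{equation}
R_\mu(f)\le262\,\epsilon\,(4\sqrt{e_0}+\epsilon).
\end{equation}
On convex bodies, this is a mean square form of the isometric approximation theorem of \cite{atv} in which the constant does not depend on the dimension.

\section{Connections between discarded eigenvalues and the least possible shrinkage}

I now compare PCA with all other contractions into the same number of dimensions, beginning with squared distances.

\begin{theorem}\label{thm:pca}
For every log-concave probability measure $\mu$ on $\R^n$ and every $1\le m<n$,
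\[
\frac{e_m}{72}\le\inf_fS_\mu(f)\le e_m ,
\]
where the infimum is over all contractions from the support of $\mu$ to $\R^m$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
PCA gives the upper bound. For the lower bound we may assume that the support is compact, since $e_m$ is continuous in $\Sigma$. Every matrix $DA$ in the definition of $\Phi_2$ has rank at most $m$. Hence $e_m\le\Phi_2(\mu)$, and (\ref{eq:step2}) completes the proof.
\end{proof}

The factor $72$ cannot be replaced by $1$. If the coordinates of $X$ are independent centred exponential variables of variance $1$, then $|X|-\sqrt n$ converges in law to a Gaussian of variance $2$. For large $n$, the contraction $f(x)=|x|$ therefore retains more variance than any one-dimensional projection.

The theorem concerns fresh pairs drawn from $\mu$, rather than pairs from a training sample. On a sample of $s$ points, the Johnson--Lindenstrauss lemma \cite{jl} gives a contraction into $m=O(\epsilon^{-2}\log s)$ dimensions which loses only a fraction $\epsilon$ of the sample variance. Theorem \ref{thm:pca} says that every extension of this map to a contraction of $\R^n$ loses at least $e_m/72$ on the population.

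The quantity studied in \cite{ibr} is the shrinkage $d$ of the distances themselves. The last theorem determines its least possible mean.

\begin{theorem}\label{thm:mean}
Let $\mu$ be log-concave on $\R^n$ with $e_1>0$, let $1\le m<n$, and put
\[
\kappa=\frac{1+\log(e_0/e_1)}{\sqrt{e_0}} .
\]
Every contraction into $\R^m$ satisfies $\E\,d(X,X')\ge c\,\kappa\,e_m$. PCA with $m$ components satisfies $\E\,d(X,X')\le C\kappa\,e_m$.
\end{theorem}

\begin{proof}[\textbf{Proof}]
Both claims are trivial if $e_m=0$. Otherwise, work in the affine hull of the support, with the origin at the mean and the eigenvectors as axes. Then $\Sigma$ is diagonal and invertible, and we still have $m<n$. Put $v=X-X'$. For any contraction, almost surely,
\begin{equation}\label{eq:dDelta}
\frac{\Delta(X,X')}{2|v|}\le d(X,X')\le\frac{\Delta(X,X')}{|v|}.
\end{equation}

For the lower bound, we apply Theorem \ref{thm:pca} at several scales. Fix an integer $k\ge1$ with $k^2\le e_0/e_1$. Put $\xi=X_1/\sqrt{\lambda_1}$ and $Y=(X_2,\dots,X_n)$. By Chebyshev's inequality, the cylinder $\{|\xi|\le2,\ |Y|\le2\sqrt{e_1}\}$ has probability at least $1/2$. Cut it into $k$ convex cells by dividing the range of $\xi$ into equal intervals. Each cell has diameter at most
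\[
\big(16\lambda_1/k^2+16e_1\big)^{1/2}\le6\sqrt{e_0}/k .
\]
Call a cell $H$ \emph{heavy} if $\mu(H)\ge1/(4k)$. The heavy cells have total probability at least $1/4$, so the sum of $\mu(H)^2$ over them is at least $1/(16k)$.

Let $\mu_H$ be $\mu$ conditioned on a heavy cell. It is log-concave, and I claim that
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\mu_H)\succeq c\,\operatorname{diag}(\lambda_1/k^2,\lambda_2,\dots,\lambda_n).
\end{equation}
Take $\theta$ with $\theta_1^2\lambda_1/k^2+\sum_{i\ge2}\theta_i^2\lambda_i=1$. We can write $\langle\theta,X\rangle=\alpha k\xi+\beta\eta$, where $\alpha^2+\beta^2=1$ and $\eta$ is a linear function of $Y$ of variance $1$. The pair $(\xi,\eta)$ is isotropic and log-concave. By (F3) and the bound on $\mu(H)$, the density of $(k\xi,\eta)$ under $\mu_H$ at $(s,t)$ is at most $C\,\mathbf 1_I(s)e^{-c|t|}$, where $I$ is an interval of length $4$. The integrals of this function along all lines are bounded by a universal constant. So $\langle\theta,X\rangle$ has density at most $C$ under $\mu_H$, and hence variance at least $c$. This proves (\ref{eq:cov}).

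Since $\lambda_1/k^2\ge\lambda_1e_1/(\lambda_1+e_1)\ge\lambda_2/2$, the right side of (\ref{eq:cov}) dominates $\frac c2\operatorname{diag}(\lambda_2,\lambda_2,\lambda_3,\dots,\lambda_n)$. As $m\ge1$, monotonicity of eigenvalues gives $e_m(\mu_H)\ge c\,e_m$. Using $\Delta\ge0$ and Theorem \ref{thm:pca}, we obtain
\begin{equation}\label{eq:scale}
\E\big[\Delta(X,X')\,\mathbf 1\{|v|\le6\sqrt{e_0}/k\}\big]\ge\sum_{H\text{ heavy}}2\mu(H)^2S_{\mu_H}(f)\ge\frac{c\,e_m}{k}.
\end{equation}
Multiply (\ref{eq:scale}) by $k$, and sum over $k=1,2,4,\dots$ with $k^2\le e_0/e_1$. There are at least $c(1+\log(e_0/e_1))$ such values, and
\[
\sum_kk\,\mathbf 1\{|v|\le6\sqrt{e_0}/k\}\le12\sqrt{e_0}/|v| .
\]
Thus $\E[\Delta(X,X')/|v|]\ge c\kappa e_m$, and the lower bound follows from (\ref{eq:dDelta}).

For the upper bound, PCA has $\Delta(X,X')=\sum_{i>m}v_i^2$. By (\ref{eq:dDelta}), it suffices to show that $\E[v_i^2/|v|]\le C\kappa\lambda_i$ for each $i$. The vector $v$ is centred and log-concave with covariance $2\Sigma$. Fix $\theta\ne0$, and put $\sigma^2=2\langle\Sigma\theta,\theta\rangle$ and $\xi=\langle\theta,v\rangle/\sigma$. Choose a linear function $\eta$ of $v$ such that $(\xi,\eta)$ is isotropic and $v_i$ is a linear combination of $\xi$ and $\eta$. Then $v_i^2\le2\lambda_i(\xi^2+\eta^2)$, so (F3) gives
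\[
\E\big[v_i^2\,\mathbf 1\{|\langle\theta,v\rangle|\le\epsilon\}\big]\le C\lambda_i\,\epsilon/\sigma .
\]
Now let $\theta$ be an independent standard Gaussian vector. For fixed $v\ne0$, the ratio $\mathbb P(|\langle\theta,v\rangle|\le\epsilon)/\epsilon$ tends to $\sqrt{2/\pi}/|v|$ as $\epsilon\to0$. By Fatou's lemma and the identity $s^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-ts}dt$,
\[
\E\frac{v_i^2}{|v|}\le C\lambda_i\,\E\langle\Sigma\theta,\theta\rangle^{-1/2}
=\frac{C\lambda_i}{\sqrt\pi}\int_0^\infty t^{-1/2}\prod_{j=1}^n(1+2t\lambda_j)^{-1/2}\,dt .
\]
Since $2\sum_{j<l}\lambda_j\lambda_l=\sum_j\lambda_j(e_0-\lambda_j)\ge e_0e_1$, we have
\[
\prod_j(1+2t\lambda_j)\ge\max(1,\ te_0,\ t^2e_0e_1).
\]
Splitting the integral at $1/e_0$ and $1/e_1$ bounds it by $(4+\log(e_0/e_1))/\sqrt{e_0}\le4\kappa$.
\end{proof}

The factor $\kappa$ does not depend on $m$. As the number of retained components varies, the mean shrinkage under PCA therefore stays within universal factors of a fixed multiple of the sum of the discarded eigenvalues. For log-concave data, this gives a precise form to the relation observed in \cite{ibr}, and shows that it also governs the best nonlinear contraction.

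\section{Conclusion}

Four results were proved for log-concave data, all with constants independent of the dimensions and of the covariance. 1) The reconstruction error of a contraction, after a rigid motion, is at most $132$ times its lost variance. 2) The estimate extends to maps which stretch distances, with an added term for the stretching. 3) PCA minimizes the lost variance among all contractions into $\R^m$, up to a factor of $72$. 4) PCA also minimizes the mean shrinkage of pair-wise distances up to a universal factor, and the minimum has order $e_m(1+\log(e_0/e_1))/\sqrt{e_0}$. The best constants in the first and third results remain to be determined.

\end{document}
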